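# Optimal μ-Distributions for the Hypervolume Indicator on Polygonal, Power-Law and Lamé Bi-Objective Fronts: Every μ and Every Reference Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal μ-distribution is a set of μ points on a Pareto front with the largest hypervolume. Brockhoff determined these sets for a single line segment and every reference point, and left other front shapes open. We treat two classes of bi-objective fronts.

For any front made of $n$ segments and points with rational data, $O(n^2\mu^2)$ affine formulas give an exact optimum for all reference points. This bound is tight in the worst case, and the formulas can be computed in polynomial time. For one rational reference point, time polynomial in the input length and in $\log\mu$ suffices. If only a linear program defining the front is given, the problem is NP-hard already for $\mu=2$.

For the curves $y=1-x^\alpha$ and $x^\alpha+y^\alpha=1$, we characterize the optima implicitly for every μ and every reference point. If $0<\alpha\le1$, the optimum is unique, and every other set can be improved by exchanging one point. If $\alpha>1$, as for ZDT2 and DTLZ2, there are at most four candidates. In this case, for every $\mu\ge2$, some reference points have several optima, and others trap hypervolume selection in a suboptimal set.

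**Keywords:** multiobjective optimization, hypervolume indicator, optimal μ-distributions, computational complexity, theory

## 1 Introduction

A hypervolume-based algorithm with population size μ searches for an *optimal μ-distribution* [3], a set of μ points that dominates as much of the objective space as possible. To judge such an algorithm in absolute terms, one has to know this set. One also wants to know whether it is unique, how it depends on the reference point, and whether replacing one point at a time can lead to it.

Brockhoff [9] determined the optimum for a linear bi-objective front. It is unique and piecewise affine in the reference point, and explicit thresholds decide when it contains the extremes. He named the same task for other front shapes as future work. The obstacle is that the hypervolume of ordered points is a concave quadratic function on a line segment, and need not be concave once the front bends.

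This paper carries out the task for two classes. The first consists of all polygonal fronts, whether convex, concave or disconnected. It includes the fronts of bounded bi-objective linear and mixed-integer linear programs. The second consists of all power-law and Lamé curves. It includes the bi-objective fronts of ZDT1, ZDT2, ZDT4, DTLZ1–4 and WFG4–9 (see [12] for these problems). No result requires μ to be large.

Sections 2 and 3 fix the notation and the problem, and Sec. 4 compares the results with earlier work. Polygonal fronts are treated in Sec. 5–6 and curved fronts in Sec. 7–8.

## 2 Preliminaries

Both objectives are minimized. A point *strictly dominates* another if it is smaller in both coordinates. A *front* is a compact set $P\subset\mathbb R^2$ in which no point strictly dominates another. It is totally ordered from left to right: we write $(x,y)\le(x',y')$ if $x\le x'$ and $y\ge y'$.

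A *μ-set* is a multiset of μ points of $P$. Its hypervolume $I_H(A,r)$ is the area of the region that is weakly dominated by $A$ and weakly dominates the reference point $r=(r_1,r_2)$. We call $r$ *admissible* if some point of $P$ strictly dominates it. Otherwise all hypervolumes vanish, so statements about optimal μ-distributions always concern admissible reference points.

An *optimal μ-distribution* is a μ-set that maximizes $I_H$. One exists by compactness, and we denote its hypervolume by $V(\mu)$. A μ-set is *exchange-optimal* if replacing one of its points by any point of $P$ cannot increase $I_H$.

## 3 Problem Statement

For a sequence $p=(p_1,\dots,p_\mu)\in P^\mu$ with $p_i=(x_i,y_i)$, put $y_0=r_2$, $x_{\mu+1}=r_1$ and

$$S(p;r)=\sum_{i=1}^{\mu}(x_{i+1}-x_i)(r_2-y_i)=r_1r_2+\sum_{i=1}^{\mu}x_iy_i-\sum_{i=0}^{\mu}y_ix_{i+1}.\tag{1}$$

If $p$ is sorted and all its points weakly dominate $r$, then $S=I_H$. Both restrictions can be dropped when maximizing.

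**Lemma 1.** *Given an admissible $r$, we have $S(p;r)\le I_H(p,r)$ for all $p\in P^\mu$. Hence $\max S=V(\mu)$, and every maximizer of $S$ is an optimal μ-distribution.*

*Proof.* Let $a_i=r_1-x_i$ and $b_i=r_2-y_i$, so that $a_{\mu+1}=0$. For $i,j\le\mu$, the inequality $a_j>a_i$ implies $b_j\le b_i$. Since $r$ is admissible, $a_i<0$ implies $b_i>0$.

For $a<\max(a_1,\dots,a_{\mu+1})$, let $\beta(a)$ be the maximum of $\{b_j:j\le\mu,\ a_j>a\}$, where $0$ is added to this set if $a<0$. Then $\beta\ge b_i$ to the left of $a_i$, and $\beta\le b_i$ to its right. With signed integrals,

$$S=\sum_i(a_i-a_{i+1})b_i\le\sum_i\int_{a_{i+1}}^{a_i}\beta=\int_0^{a_1}\beta .$$

The last integral is at most $0$ if $a_1<0$, and at most $I_H(p,r)$ otherwise. Finally, some optimal μ-distribution weakly dominates $r$ with all its points, and sorting it gives $S=V(\mu)$. □

We will often use the following *uncrossing inequality*, which is $(y-y')(x'-x)\ge0$ rearranged:

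$$-yx-y'x'\ \ge\ -yx'-y'x\qquad\text{if } y\ge y'\text{ and }x\le x'.\tag{2}$$

## 4 Overview of Recent and New Results

Equal spacing on linear fronts goes back to work such as [10]. Auger et al. [3] derived first-order conditions and a limit density for smooth fronts. They also proved that on the line $y=1-x$, for $r=(b,1-a)$ with $0<a<b<1$, the unique optimum is

$$x_i=a+\frac{i}{\mu+1}(b-a).\tag{3}$$

Brockhoff [9] completed the linear case, and Friedrich et al. [11] solved a family of hyperbolas. Shang et al. [18] describe the exact location of the points on nonlinear fronts as a difficult remaining problem. Single exchanges suffice to approach the optimum on linear fronts [5], but can fail on finite ones [21].

On a finite bi-objective front, the optimum can be computed in polynomial time [8, 14]. With three objectives this is NP-hard [7]. Applying the finite algorithms to a discretized continuous front gives only approximations. To our knowledge, no exact polynomial algorithm was known for polygonal fronts, where the points can be assigned to the segments in exponentially many ways.

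Theorems 1 and 2 provide such algorithms, and Theorem 3 shows that the front cannot be replaced by its linear program unless P = NP. Theorem 4 gives a uniqueness criterion for curved fronts. Theorem 5 shows that the uniqueness found in [9] fails on standard concave fronts.

Several ideas come from other areas. The lattice of maximizers is due to Topkis [19], and the crossing argument follows Aubry and Le Daeron [2]. The splicing argument for concavity in μ is that of Aggarwal et al. [1]. Parametric dynamic programming has been used for other tree-structured quadratic problems [6]. Log-concavity is the classical condition for uniqueness of scalar quantizers [13, 20]. Here we impose it on a freely chosen parametrization of the front.

## 5 If the Front Is Polygonal

A front is *polygonal with $n$ pieces* if it is a union of $n$ closed segments of negative slope or isolated points, where segments meet only at endpoints. We assume rational coordinates.

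The closure of the Pareto front of a bounded rational bi-objective mixed-integer linear program has this form. Taking the closure does not change $V(\mu)$, because every added point is weakly dominated by a Pareto-optimal one.

The *faces* of $P$ are its isolated points, its segment endpoints and its open segments. There are at most $3n$ faces, and they are ordered from left to right. The *type* of a sequence of points is the sequence of faces containing them.

With Sec. 6 in mind, we slightly generalize (1). Let each $D_i$ be either $P$ or one of its closed segments. Let $\varphi_i$ be rational quadratic polynomials, and let $w_i>0$ be rational. For arbitrary $r\in\mathbb R^2$, consider

$$Q(p;r)=\sum_{i=1}^k\varphi_i(p_i)-\sum_{i=0}^k w_i\,y_ix_{i+1},\qquad p_i\in D_i,\tag{4}$$

where $y_0=r_2$ and $x_{k+1}=r_1$.

**Lemma 2.** *For every $r$, the function (4) has a greatest maximizer $p(r)$ in the componentwise order. As $r$ ranges over $\mathbb R^2$, at most $1+N+\binom N2$ types of $p(r)$ occur, where $N=3nk$. For each of them, $p(r)$ is given by one rational affine function of $r$. These types and functions can be computed in time polynomial in the encoding length of $P$ and (4).*

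*Proof.* *Greatest maximizer.* By (2), replacing two sequences by their componentwise maximum and minimum does not decrease the sum of their values. The componentwise maximum of two maximizers is therefore a maximizer. Hence the maximizer with the largest $\sum_i(x_i-y_i)$ is the greatest one.

*Affine formulas.* On the product of the faces containing $p(r)$, the function $Q$ is quadratic and stationary at $p(r)$. If its Hessian were singular, it would be constant on a line through $p(r)$. A small step in one of the two directions would give a maximizer with some point further right, which is impossible.

Thus $p(r)$ solves a nonsingular linear system (an empty one if all its faces are points). The matrix depends only on the type, and the right-hand side is affine in $r$.

*No double crossing.* Let $p=p(r)$ and $p'=p(r')$. We claim that there are no $i<j<l$ with

$$p_i<p'_i,\qquad p_j>p'_j,\qquad p_l<p'_l.\tag{5}$$

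Otherwise, take the maximal block of consecutive indices around $j$ on which $p>p'$. It lies strictly between $i$ and $l$, and $p\le p'$ at its two neighboring indices. Exchange this block between the two sequences.

In $Q(p;r)+Q(p';r')$, only the products across the two ends of the block change. By (2), their sum does not decrease. Both new sequences are therefore maximizers for their respective reference points. The new maximizer for $r'$ is greater than $p'$, a contradiction.

*Counting.* For an index $i$ and a face $F$, consider the test "$p_i(r)$ lies in $F$ or further right". There are at most $N$ tests, and their answers determine the type.

No three tests realize all eight answer patterns. If two of them have the same index, one implies the other. If their indices are $i<j<l$, the patterns (no, yes, no) and (yes, no, yes) together would give (5). By the Sauer–Shelah lemma [17], a set of binary vectors of length $N$ with this property has at most $1+N+\binom N2$ elements.

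*Computation.* We use induction on $k$, starting with the empty type. The first $k-1$ points of $p(r)$ form the greatest maximizer of the problem on these $k-1$ indices with reference point $(x_k,r_2)$. Appending each face of $D_k$ to each type for $k-1$ therefore gives polynomially many candidates, which include all types for $k$.

Discard the candidates with a singular Hessian. For the others, solve the stationarity system with $r$ as a parameter. The systems are formed directly from the input, so all coefficients have polynomial length.

For a given $r$, call a candidate feasible if its solution lies in its faces. The type of $p(r)$ is the feasible candidate with the lexicographically largest pair $(Q,\sum_i(x_i-y_i))$. This choice depends only on the signs of polynomially many polynomials of degree at most two in $(r_1,r_2)$. In a fixed number of variables, all realizable sign vectors can be listed in polynomial time [4]. We list them and keep exactly the candidates that are chosen for some $r$. □

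**Theorem 1.** *Given $\mu\ge1$ and a polygonal front $P$ with $n$ pieces, there is a list of $O(n^2\mu^2)$ rational affine maps $r\mapsto(p_1,\dots,p_\mu)$ with the following property. For every admissible $r$, the best image that lies in $P^\mu$ is an optimal μ-distribution. The list can be computed in time polynomial in μ and the encoding length of $P$.*

*For $n\ge3$ and $\mu\ge2$, there are convex polygonal fronts for which every such list has $\Omega(n^2\mu^2)$ members.*

*Proof.* The first part follows from Lemmas 1 and 2 with $D_i=P$, $\varphi_i=xy$ and $w_i=1$.

For the lower bound, mark the line $y=1-x$ at abscissae $\xi_1<\dots<\xi_{n-1}$ in $[0.45,0.55]$ that are linearly independent over $\mathbb Q$. By (3), the conditions $x_i=\xi_j$ define lines in the $(a,b)$-plane.

Let $i\le(\mu+1)/3$, $i'\ge2(\mu+1)/3$ and $j<j'$. The lines $x_i=\xi_j$ and $x_{i'}=\xi_{j'}$ meet at a point with $0<b-a\le0.3$, hence with $0<a<b<1$. By linear independence, no third line passes through it. Each such crossing is the lowest point, in a fixed generic direction, of a different cell of the arrangement. So at least $\lfloor(\mu+1)/3\rfloor^2\binom{n-1}2$ different assignments of the optimal points to the open marked intervals occur.

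Choose one reference point for each assignment. Now perturb the marked line into a convex polygon with $n$ segments of distinct slopes and rational vertices. The optimum (3) is unique. By compactness, if the perturbation is small enough, all optima retain the chosen assignment on a neighborhood of each chosen reference point.

In each neighborhood, some listed map gives an optimum on a set of positive measure, with its components in a fixed order. Each component then lies identically on the line of its assigned segment. It cannot serve a different open segment in the same way, since it would then be constant and lie in both. Different assignments therefore need different maps. □

For $n=1$, such a list is given by the cases of [9, Theorem 3]. In general, the proof of Lemma 2 shows that the regions of reference points belonging to the formulas are bounded by lines and conics.

## 6 If the Input Is Given Succinctly

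The formula in [9] can be evaluated quickly even for very large μ. This extends to all polygonal fronts.

**Theorem 2.** *Given a polygonal front $P$ with $n$ pieces, a rational admissible $r$ and $\mu\ge1$, an exact optimal μ-distribution can be computed in time polynomial in $\log\mu$ and the encoding lengths of $P$ and $r$. It is returned as $O(n^2)$ arithmetic progressions of rational points.*

*Proof.* Keep only the part of $P$ that weakly dominates $r$. If this part is finite, at most $n$ distinct points matter, and Theorem 1 suffices. It also suffices if $\mu\le2n$. Assume that neither case holds, and fix a sorted optimum. Its points are distinct, and we can write $V(\mu+1)-V(\mu)=h^2/2$ with $h>0$.

*Concavity.* Take sorted optima $p$ and $p'$ with $\mu+1$ and $\mu-1$ points. Let $i$ be the first index with $p_{i+1}\le p'_i$, or let $i=\mu$ if there is none. With $y'_0=r_2$ and $x'_\mu=r_1$, we have $y'_{i-1}\ge y_i$ and $x_{i+1}\le x'_i$. The sequences

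$$(p_1,\dots,p_i,p'_i,\dots,p'_{\mu-1})\quad\text{and}\quad(p'_1,\dots,p'_{i-1},p_{i+1},\dots,p_{\mu+1})$$

have μ points each. By (2), their $S$-values sum to at least $V(\mu+1)+V(\mu-1)$. Hence $V(\mu)-V(\mu-1)\ge h^2/2$.

*Points per piece.* Define the length of a subsegment as the square root of the area of its bounding box. Let $\Lambda_j$ be the length of the $j$th piece from the left, let $\Lambda=\sum_j\Lambda_j$, and let $m_j$ be the number of optimal points on that piece. We claim that

$$(m_j-2)h\le\Lambda_j\le(m_j+3)h.\tag{6}$$

Suppose that $m_j=g+1\ge2$, and that these points span length $\lambda$. A gap of length $d$ leaves a triangle of area $d^2/2$ uncovered. The points are therefore equally spaced and leave area $\lambda^2/(2g)$ uncovered between them.

Respacing them with one more point gains at most $h^2/2$. If $g\ge2$, respacing them with one point fewer loses at least $h^2/2$. Thus $g(g-1)h^2\le\lambda^2\le g(g+1)h^2$, which gives $(m_j-2)h\le\lambda\le m_jh$.

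Inserting the midpoint of an empty subsegment of length $d$ gains at least $d^2/4$, so $d\le\sqrt2h$. The two empty ends of the piece thus have total length below $3h$. This proves (6), and it also covers $m_j\le1$.

Summing (6) gives $\mu\le\Lambda/h+2n$. Consequently,

$$m_j\ge z_j-3,\qquad\text{where } z_j=(\mu-2n)\Lambda_j/\Lambda .$$

Assign each optimal point to the first piece containing it. Piece $j$ receives at least $m_j-1\ge z_j-4$ points. By approximating the square roots, we compute in polynomial time integers $c_j\ge0$ with $z_j-6\le c_j\le\max(0,z_j-4)$.

*Compression.* Put $C_j=c_1+\dots+c_j$ and $E=\mu-\sum_jc_j\le8n$. At most $C_{j-1}+E$ points are assigned to pieces before $j$, and at least $C_j$ to pieces up to $j$. Every index $i$ with $C_{j-1}+E<i\le C_j$ therefore belongs to piece $j$. These known runs contain all but $O(n^2)$ indices, and the points of each run are equally spaced.

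Keep only the first and last point of each run as variables, and restrict them to their segment $y=\gamma-\sigma x$. If the run has $g\ge1$ steps from $(x,y)$ to $(x',y')$, then summing over its steps gives

$$-\sum_i(x_{i+1}-x_i)y_i=-\int_x^{x'}(\gamma-\sigma\xi)\,d\xi-\frac{\sigma(x'-x)^2}{2g}.$$

Since $\sigma x=\gamma-y$, this equals $-yx'/g$ plus quadratic polynomials in the two endpoints separately. Up to a constant, $S$ thus takes the form (4) with $k=O(n^2)$ and coefficients of polynomial length. The restricted problem contains our fixed optimum, and Lemma 2 solves it. □

The front itself cannot be compressed in the same way unless P = NP.

**Theorem 3.** *Given a bounded rational bi-objective linear program by its inequalities, a rational reference point and a rational number $K$, it is NP-hard to decide whether $V(2)\ge K$.*

*Proof.* It is NP-hard to decide whether $s^2\ge z$ holds somewhere on a nonempty rational polytope $\Pi=\{\xi:M\xi\le m\}$, where $s$ and $z$ are affine functions [16]; see also [15]. Replacing $(s,z)$ by $(\varepsilon s,\varepsilon^2z)$ with $\varepsilon$ of polynomial length, we may assume that $|s|$ and $|z|$ are below a sufficiently small absolute constant on $\Pi$.

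We use the coordinates $(a,b)=(r_1-x,r_2-y)$. Let $Z$ be the image of $\Pi$ under

$$a=2+\frac{s}{\lambda},\qquad b=\frac43-\frac{4s+z}{24\lambda},\qquad\lambda=1-\frac s2 .$$

It is a small convex set near $(2,4/3)$. Let $J$ be the segment $a+b=4$, $|a-3|\le1/20$, with endpoints $J_1$ and $J_2$.

The set $C=\operatorname{conv}(Z\cup J)$ is the set of objective vectors of a bounded linear program of polynomial size. Indeed, homogenize $s,z,\lambda$ to $\hat s,\hat z,\hat\lambda$ with a new variable $\xi_0$, and impose

$$M\xi\le m\xi_0,\qquad \xi_0,e_1,e_2\ge0,\qquad\hat\lambda+e_1+e_2=1 .$$

The objective vector is $\hat\lambda\,(2,\tfrac43)+(\hat s,-\tfrac{4\hat s+\hat z}{24})+e_1J_1+e_2J_2$.

Put $\psi(a,b)=ab+(4-a)^2/4$. Two points of $C$ with $a\le a'$ and $b\ge b'$ have hypervolume $ab+(a'-a)b'\le\psi(a,b)$, because $a'+b'\le4$. If one point dominates the other, the hypervolume is also at most $\max_C\psi$. For $(a,b)\in Z$, the second point $(\frac{4+a}2,\frac{4-a}2)\in J$ attains $\psi(a,b)$.

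A segment from $Z$ to $J$ has direction $(1,\eta)$ with $\eta<-0.29$. Along it, $\psi$ has an initial derivative close to $1/3+2\eta<0$ and the quadratic coefficient $\eta+1/4<0$. Hence $V(2)=\max_C\psi=\max_Z\psi$. On $Z$, substitution gives

$$\psi=\frac{11}3+\frac{s^2-z}{12\lambda^2}.$$

Taking $K=11/3$ completes the reduction. □

## 7 If the Front Is a Log-Concave Curve

We now consider fronts $\{(X(t),Y(t)):0\le t\le T\}$, where $X$ and $Y$ are $C^1$ on $[0,T]$ and $C^2$ on $(0,T)$. We call such a parametrized front *log-concave* if the speeds $u=X'$ and $v=-Y'$ are positive and log-concave on $(0,T)$. The front itself may be convex or concave. Its nadir point is $(x_{\max},y_{\max})=(X(T),Y(0))$.

Reference points beyond the nadir point require conditions on the extremes. We call the left extreme

- *plain* if $v$ is nonincreasing, and
- *sticky* if $v(0)=0<u(0)$, the speed $v$ is strictly log-concave, and

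$$\frac{(X(t)-X(0))\,v(t)}{Y(0)-Y(t)}\quad\text{is nonincreasing.}\tag{7}$$

The definitions for the right extreme are the *mirror images*, obtained by exchanging the objectives and reversing $t$. For example, the right extreme is plain if $u$ is nondecreasing.

Write a μ-set as $t_1\le\dots\le t_\mu$. The derivative of (1) with respect to $t_i$ is

$$G_i=v(t_i)(x_{i+1}-x_i)-u(t_i)(y_{i-1}-y_i).$$

We call the set *balanced* if it satisfies the following conditions.

- **(B1)** Its points are distinct and strictly dominate $r$.
- **(B2)** $G_i\ge0$ whenever $t_i>0$, and $G_i\le0$ whenever $t_i<T$.
- **(B3)** If the left extreme is sticky, $r_2>y_{\max}$ and $0<t_1<T$, then $v'(t_1)(r_2-y_1)\le v(t_1)^2$. The mirror image also holds.

At interior points, (B2) is the necessary condition of [3]:

$$x_{i+1}=x_i+(y_{i-1}-y_i)\,\frac{u(t_i)}{v(t_i)}.\tag{8}$$

Once the included extremes are chosen, the first interior point determines all the others through (8). Finding a balanced set thus amounts to solving one equation in one unknown and checking the inequalities.

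**Theorem 4.** *Given $\mu\ge1$, a log-concave front and an admissible $r$, assume that each extreme that strictly dominates $r$ is plain or sticky. Then:*

*(a) Every exchange-optimal μ-set is balanced.*

*(b) Two balanced μ-sets that contain the same sticky extremes are equal.*

*In particular, the optimal μ-distributions are the best of at most four balanced sets. If no sticky extreme strictly dominates $r$, there is exactly one balanced set, and it is the unique optimal μ-distribution.*

*Proof.* (a) Any finite set can be improved by adding a point of the curve. So each point of an exchange-optimal set has a positive contribution, which gives (B1). Small moves of a single point give (B2).

Define $\kappa=v'/v$ and $\ell(t)=(r_2-Y(t))/v(t)$. Then $\kappa$ is nonincreasing and $\ell'=1-\kappa\ell$. In the situation of (B3), put $A=x_1-X(0)$ and $B=y_{\max}-y_1$. Replacing $t_1$ by $0$ brings no gain, so

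$$(x_2-x_1)B\ge A\,(r_2-y_{\max}).$$

With all functions evaluated at $t_1$, we have $x_2-x_1=u\ell$ by (8), and $r_2-y_{\max}=v\ell-B$. Dividing by $AB\ell$ gives

$$\frac1\ell\ \ge\ \frac vB-\frac uA\ \ge\ \kappa ,$$

where the last step is the logarithmic derivative of (7). This is (B3).

(b) We first show the following.

$(*)$ *If a balanced set has $t_1<T$ and contains no sticky left extreme, then $\ell$ is strictly increasing on $[t_1,T)$.*

If $r_2\le y_{\max}$, write $r_2=Y(a)$. Then $\ell(t)=\int_0^{t-a}v(t-s)/v(t)\,ds$. By log-concavity, the integrand is nondecreasing in $t$, and the range of integration grows strictly. If the left extreme is plain, then $\kappa\le0$ and $\ell'\ge1$.

In the remaining case, (B3) applies and $\kappa$ is strictly decreasing. For $t>t_1$, we obtain

$$v(t)=v(t_1)+\int_{t_1}^t\kappa v\ >\ \kappa(t)(r_2-y_1)+\kappa(t)(y_1-Y(t)).$$

This says that $\kappa(t)\ell(t)<1$, and $(*)$ follows.

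Now let $t$ and $\tilde t$ be different balanced sets with the same sticky extremes. We may assume that $\max_j(\tilde t_j-t_j)>0$. Let $i$ be the first index attaining this maximum. Then $t_i<T$ and $\tilde t_i>0$, so $G_i\le0\le\tilde G_i$.

Both speeds are positive at $t_i$. This needs proof only if $t_i=0$. In that case, the left extreme belongs to exactly one of the sets and is therefore plain. Hence $v(0)>0$, and $G_1\le0$ forces $u(0)>0$. The mirror argument applies to $\tilde t_i$. We can thus define

$$L=\frac{y_{i-1}-y_i}{v(t_i)},\qquad R=\frac{x_{i+1}-x_i}{u(t_i)},$$

and likewise $\tilde L$ and $\tilde R$. The signs of $G_i$ and $\tilde G_i$ give $R\le L$ and $\tilde L\le\tilde R$.

We claim that $L<\tilde L$. For $i=1$, this follows from $(*)$, using continuity if $\tilde t_1=T$. For $i>1$,

$$L=\int_0^{t_i-t_{i-1}}\frac{v(t_i-s)}{v(t_i)}\,ds .$$

Passing to $\tilde t$ does not decrease the integrand, and it strictly lengthens the range by the choice of $i$.

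Similarly, $\tilde R\le R$. For $i=\mu$, apply the mirror image of $(*)$ to $\tilde t$, which contains no sticky right extreme because $t_\mu<T$. For $i<\mu$,

$$R=\int_0^{t_{i+1}-t_i}\frac{u(t_i+s)}{u(t_i)}\,ds ,$$

and passing to $\tilde t$ increases neither the integrand nor the range. Altogether, $\tilde L\le\tilde R\le R\le L<\tilde L$, a contradiction. □

The assumption on the extremes is vacuous if $r_1\le x_{\max}$ and $r_2\le y_{\max}$. For the following families it holds for every $r$.

**Corollary 1.** *Given $\alpha>0$, Theorem 4 applies to the fronts $y=1-x^\alpha$ and $x^\alpha+y^\alpha=1$ in $[0,1]^2$ for every μ and every admissible $r$, with the following kinds of extremes.*

| Front | Parametrization | Left | Right | Examples, up to scaling |
|---|---|---|---|---|
| $y=1-x^\alpha$, $\alpha\le1$ | $(t^{1/\alpha},\,1-t)$ | plain | plain | ZDT1, ZDT4 |
| $x^\alpha+y^\alpha=1$, $\alpha\le1$ | $(t^{1/\alpha},\,(1-t)^{1/\alpha})$ | plain | plain | DTLZ1, double sphere |
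| $y=1-x^\alpha$, $\alpha>1$ | $(t,\,1-t^\alpha)$ | sticky | plain | ZDT2 |
| $x^\alpha+y^\alpha=1$, $\alpha>1$ | $u=Y^{\alpha-1}$, $v=X^{\alpha-1}$ | sticky | sticky | DTLZ2–4, WFG4–9 |

*Proof.* In the first three rows, the speeds are multiples of nonnegative powers of $t$ or $1-t$. In the third row, the quotient (7) equals $\alpha$.

In the last row, use $t=\int_0^X(1-\xi^\alpha)^{1/\alpha-1}d\xi$, which is finite at $X=1$. Then $v'/v=(\alpha-1)Y^{\alpha-1}/X$ is strictly decreasing. The quotient (7) equals $(1-Y^\alpha)/(1-Y)$. This is a secant slope of a convex function, so it decreases as $Y$ decreases. The statements about $u$ and the right extreme follow by symmetry. □

We also obtain the exact condition for including an extreme.

**Corollary 2.** *Given $\mu\ge2$, a log-concave front with two plain extremes and an admissible $r$, let $x^*$ be the leftmost abscissa of the optimal $(\mu-1)$-distribution for $(r_1,y_{\max})$. The optimal μ-distribution for $r$ contains the left extreme if and only if*

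$$u(0)\,(r_2-y_{\max})\ \ge\ v(0)\,(x^*-X(0)).$$

*Proof.* Both statements force $r_2>y_{\max}$. In that case, the best μ-set containing the left extreme consists of this extreme and the stated $(\mu-1)$-distribution. This set is balanced exactly when $G_1\le0$, which is the displayed inequality. Now apply Theorem 4. □

On a line, Corollary 2 and its mirror image give the thresholds of [9].

Next, consider an idealized $(\mu+1)$ scheme. It samples one point on the front and then deletes a point so that the remaining hypervolume is largest. Assume that, given the past, the sample falls into each parameter interval $I$ with probability at least $c|I|$, for a fixed $c>0$.

**Corollary 3.** *Under the assumptions of Theorem 4, if no sticky extreme strictly dominates $r$, this scheme converges almost surely to the optimal μ-distribution from every initial μ-set.*

*Proof.* Let $g(A)$ be the largest gain available from one exchange. It is continuous in $A$. By uniform continuity of $I_H$, whenever $g(A_k)\ge\varepsilon$, step $k$ gains at least $\varepsilon/2$ with probability bounded away from zero. The total gain is bounded, so $\sum_k\Pr(g(A_k)\ge\varepsilon)<\infty$. Hence $g(A_k)\to0$ almost surely. Every accumulation point is then exchange-optimal, and equals the optimum by Theorem 4. □

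## 8 If an Extreme Is Sticky

The exception for sticky extremes in Theorem 4 is necessary. Such an extreme enters the optimum by a jump.

**Theorem 5.** *Given $\mu\ge2$, a log-concave front with a sticky left extreme and $r_1>X(0)$, there is a threshold $\theta(r_1)\in(y_{\max},\infty)$ with the following properties.*

*(a) For admissible $r$ with $r_2<\theta(r_1)$, no optimal μ-distribution contains the left extreme. For $r_2>\theta(r_1)$, all of them do. At $r^*=(r_1,\theta(r_1))$, optima of both kinds exist.*

*(b) Assume also that $\mu\ge3$ or $r_1\le x_{\max}$. For every $r'$ close enough to $r^*$ with $r'_2\ne\theta(r'_1)$, there is an exchange-optimal μ-set that is not optimal. Starting sufficiently close to this set, exchanges that never decrease the hypervolume cannot exceed its value.*

*Proof.* (a) For $r_2\ge y_{\max}$, the hypervolume of a fixed set grows linearly in $r_2$ with slope $\max(0,r_1-x_1)$. This slope is largest exactly when $t_1=0$. So once some optimum contains the left extreme, all optima do for every larger $r_2$.

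Let $\theta$ be the infimum of the $r_2$ for which some optimum contains it. By compactness, this infimum is attained if it is finite. It exceeds $y_{\max}$, since the extreme contributes nothing for $r_2\le y_{\max}$.

An exchange-optimal set with $t_1>0$ satisfies $G_1\ge0$, and hence

$$v(t_1)\,(r_1-X(0))\ \ge\ u(t_1)\,(r_2-y_{\max}).$$

Since $v(0)=0<u(0)$, every exchange-optimal set satisfies

$$t_1=0\quad\text{or}\quad t_1\ge\tau,\tag{9}$$

where $\tau>0$ can be chosen uniformly as long as $r_1$ is bounded and $r_2-y_{\max}$ is bounded below by a positive constant.

The slopes of the sets with $t_1\ge\tau$ are uniformly smaller than $r_1-X(0)$. These sets are therefore not optimal for large $r_2$, and $\theta<\infty$. Letting $r_2$ increase to $\theta$ and using (9), we obtain an optimum at $r^*$ with $t_1\ge\tau$.

(b) At $r^*$, no single exchange connects optima of the two kinds. To see this, suppose that $C\cup\{0\}$ and $C\cup\{s\}$ are both optimal, with $s>0$. Let $c$ be the smallest parameter in $C$. The additional assumption ensures $0<c<T$, so (8) holds at $c$ in both sets.

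If $s<c$, the exchange alters the height to the left of $c$ but not the width to its right. If $s>c$, it increases this height from $y_{\max}-Y(c)$ to $\theta-Y(c)$ and does not increase the width. Both cases contradict (8).

By (9), the two kinds of optima form disjoint compact sets. They therefore have open neighborhoods $U_0\subset\{t_1<\tau/2\}$ and $U_1\subset\{t_1>\tau/2\}$ that no exchange connects. Let $V$ be the optimal value at $r^*$. For small $\varepsilon>0$, the compact set $K=\{A:I_H(A,r^*)\ge V-\varepsilon\}$ lies in $U_0\cup U_1$.

Take $r'$ so close to $r^*$ that (9) holds and all hypervolumes change by at most $\varepsilon/3$. Every set with $I_H(\cdot,r')\ge V-2\varepsilon/3$ then lies in $K$. Let $A_j$ maximize $I_H(\cdot,r')$ on the compact set $K\cap U_j$. Its value is at least $V-\varepsilon/3$. Starting at or near $A_j$, exchanges that never decrease the hypervolume therefore remain in $K\cap U_j$.

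In particular, $A_0$ and $A_1$ are exchange-optimal. By (9), $A_0$ contains the left extreme, whereas $A_1$ does not. By (a), one of them is not optimal. □

As an illustration, take ZDT2 with $\mu=2$ and $r_1=1$. Solving (8) and equating the two hypervolumes numerically gives $\theta\approx1.122$. The two optima have the abscissae $\{0,2/3\}$ and approximately $\{0.383,0.733\}$.

## 9 Conclusions

The piecewise affine description known for one segment extends to every polygonal bi-objective front, with polynomially many formulas that can be computed exactly. On power-law and Lamé fronts, the recursion (8) and the boundary inequalities leave at most four candidates, and only one in the convex case. Both descriptions identify globally optimal sets that can serve as targets in performance assessment.

On the fronts of ZDT2 and DTLZ2, the reference point also affects whether steady-state selection can reach the target. Near the threshold for including a sticky extreme, selection can stay in a suboptimal set even if the whole front can be sampled.

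We have not optimized the running times. The results do not cover disconnected curved fronts such as that of ZDT3. It remains open whether the optimal hypervolume on arbitrary explicitly given algebraic fronts can be computed in time polynomial in the input length, in μ and in the number of required digits.
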